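# HIDDEN CONVEXITY AND SADDLE POINTS IN SPARSE POLYNOMIAL VECTOR OPTIMIZATION: A CLASSIFICATION OF THE SUPPORTS WITH EVEN VERTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any two quadratic functions have a convex extended image set, so that the S-lemma holds and weighted sums solve nonconvex quadratic bicriteria problems. We ask which other finite sets of monomials force this behaviour for all coefficients, and for how many functions. For every $m\ge2$ we determine all supports for which a Gordan-type alternative holds for every $m$-tuple of functions, assuming that the vertices of the Newton polytope are even. On the positive orthant, where real exponents are allowed, this assumption is void. The answer is a finite criterion built from boundaries of power cones, a neighborliness condition and, only for $m=2$, quadratic forms in monomials. If the support contains the constant monomial, the criterion is equivalent to the convexity of the closure of every extended image set. If, in addition, the support is polynomial, has more than $m$ elements and contains a positive even power of each variable, the criterion is also equivalent to the existence of saddle points under the Slater condition, and to the linear scalarization of all weakly, or all properly, efficient solutions.

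**Key words.** Hidden convexity, saddle point, S-lemma, nonconvex vector optimization, Newton polytope.

**Mathematics subject classification.** Primary: 90C29; Secondary: 90C23, 90C26, 90C46, 52B11.

**1. Introduction.** Let $0\le p\le n$, let $C:=(\mathbb R\setminus\{0\})^p\times\,]0,+\infty[^{\,n-p}$, and let $A\subseteq\mathbb Z^p\times\mathbb R^{n-p}$ be a nonempty finite set, the *support*. We write $V(A)$ for the linear span of the monomials $x^\alpha$, $\alpha\in A$. The case $p=0$ gives signomials. The case $p=n$, $A\subseteq\mathbb N^n$ gives polynomials, for which $C$ may be replaced by $\mathbb R^n$. Given $f\in V(A)^s$ and $g\in V(A)^{m-s}$, $1\le s\le m$, we study the problem of finding

$$\bar x\in\mathcal F:\quad f(x)-f(\bar x)\notin-\operatorname{int}\mathbb R^s_+,\quad\forall x\in\mathcal F,\tag{1.1}$$

where $\mathcal F:=\{x\in C:g(x)\le0\}$. Its Lagrangian is $L(\theta,\lambda,x):=\langle\theta,f(x)\rangle+\langle\lambda,g(x)\rangle$.

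Flores-Bazán, Mastroeni and Vera [7, Theorems 5.8 and 5.9] proved that a properly or weakly efficient solution of a bicriteria problem admits a linear scalarization exactly when $\overline{\operatorname{cone}}(f(C)-f(\bar x)+\mathbb R^2_+)$ is convex. They asked for conditions that guarantee this convexity. Their examples, taken from Dines [6] and from Flores-Bazán and Opazo [8], are quadratic. In those examples convexity is due only to the list of monomials that may occur.

Our purpose is to find all such lists, for any number of functions. We say that $A$ has *property* $(S_m)$ if, for every $f\in V(A)^m$,

$$\max_i f_i\ge0\ \text{ on }C\quad\Longrightarrow\quad\exists\,\theta\in\mathbb R^m_+\setminus\{0\}:\ \langle\theta,f\rangle\ge0\ \text{ on }C.$$

For quadratics, $(S_2)$ is the alternative behind Yuan's lemma [17] and the S-lemma [14]. An exponent is *even* if its first $p$ coordinates are even, and *odd* otherwise. Denoting by $E$ the set of even points of $A$, we assume throughout that

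$$A\subseteq\operatorname{co}E.\tag{1.2}$$

Thus the vertices of the Newton polytope are even. Equivalently, the nonnegative functions have nonempty interior in $V(A)$. For $p=0$ this is no restriction.

Theorem 3.4 characterizes $(S_m)$ under (1.2) for every $m\ge2$. It yields S-lemmas of arbitrarily high degree, with arbitrarily many constraints and no sign conditions on the coefficients. It also shows that no other support satisfying (1.2) has one.

Earlier results on hidden convexity treat quadratic maps [8, 9, 16], impose sign conditions on forms of higher degree [10], or give topological sufficient conditions [4]. The nonnegative functions that come from the arithmetic-geometric mean inequality were developed in [15, 11, 5]. Conditions on a support under which these functions, or sums of squares, certify the nonnegativity of a single function appear in [13, 3]. To our knowledge, the supports with $(S_m)$ have not been classified before. We borrow the link between moments and convex functions on $A$, studied in [2], and the restriction to exposed faces, which is Kuiper's method of top-sets [12].

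Section 2 collects the tools. Section 3 relates $(S_m)$ to saddle points, states the classification and proves its sufficiency. Necessity is proved in Section 4, and Section 5 contains applications.

**2. Preliminary results.** For $F\subseteq A$, let $1_F\in\mathbb R^A$ be its indicator. A function on $A$ is *affine* if it extends to an affine function on $\mathbb R^n$. A *face* of $A$ is the set of minimizers on $A$ of an affine function. Inequalities and products of vectors are understood coordinatewise.

Let $[\alpha]\in\mathbb F_2^p$ be the parity of $\alpha$. A *relation* is a set $J$ of odd points of $A$ with $\sum_{\beta\in J}[\beta]=0$. The relations form a vector space over $\mathbb F_2$. A *sign pattern* is a vector $\sigma=(\operatorname{sign}x^\alpha)_{\alpha\in A}$, $x\in C$. By linear algebra, $\sigma\in\{\pm1\}^A$ is a sign pattern if, and only if, it equals $1$ on $E$ and has product $1$ on every relation.

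We use the familiar *vertex rule*: if $h\in V(A)$ is nonnegative, each vertex of the convex hull of its exponents is even and has a positive coefficient.

The positive multiples of the vectors $(x^\alpha)_{\alpha\in A}$ are the vectors $\sigma e^\ell$, with $\sigma$ a sign pattern and $\ell$ affine. Their closure is the cone

$$X=X(A)=\{0\}\cup\{\sigma e^\ell1_F:\ F\text{ a face of }A\}.\tag{2.1}$$

Indeed, suppose that $e^{\ell_k}$ tends to a vector with support $F\ne\emptyset$. Subtracting a convergent sequence of affine functions makes $\ell_k$ vanish on $F$, and it remains eventually negative off $F$. So $F$ is a face. For the converse, scale an affine function that defines $F$.

The cone $X$ is closed under products. By (1.2), $\nu(z):=\sum_{\alpha\in E}z_\alpha\ge\max_{\alpha\in A}|z_\alpha|$ on $X$. We identify $V(A)$ with the linear functionals on $\mathbb R^A$. A closed cone $Y\subseteq X$ is *$m$-exact* if $f(\operatorname{co}Y)\subseteq\overline{f(Y)}$ for every $f\in V(A)^m$.

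LEMMA 2.1. *Let $Y\subseteq X$ be a closed cone.*

- (a) *$Y$ is $m$-exact if, and only if, every system $f(z)<0$, $f\in V(A)^m$, that is solvable in $\operatorname{co}Y$ is solvable in $Y$. In particular, $A$ has $(S_m)$ if, and only if, $X$ is $m$-exact.*
- (b) *If $Y$ is $m$-exact and $h\in V(A)$ is nonnegative on $Y$, then $Y\cap\ker h$ is $m$-exact.*
- (c) *If $Y$ is $m$-exact and spans a space of dimension at most $m$, then $Y$ is convex.*
- (d) *If $Y$ is the relative boundary of a closed pointed convex cone of dimension $m+1$, then $Y$ is $m$-exact.*
- (e) *Let $z=y_0z_1\cdots z_k$, where $y_0\in X$, $z_i\in\operatorname{co}Y_i$ and each $Y_i\subseteq X$ is $m$-exact. If $f\in V(A)^m$ and $f(z)<0$, then $f(y)<0$ for some $y\in X$.*

*Proof.* (a) Necessity is clear. Conversely, let $z\in\operatorname{co}Y$. If $f(z)=0$, use $0\in Y$. Otherwise choose an invertible $T$ such that $\{v:Tv<0\}$ is an arbitrarily narrow cone around $f(z)$, solve $Tf<0$ in $Y$, and rescale. The last assertion follows by separating $f(\operatorname{co}X)$ from $-\operatorname{int}\mathbb R^m_+$.

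(b) Let $f(z)<0$ with $z\in\operatorname{co}(Y\cap\ker h)$. For a small $\varepsilon>0$ and every $M$, the functions $f_i+\varepsilon\nu+Mh$ are negative at $z$. Hence they are negative at some $y_M\in Y$ with $\nu(y_M)=1$. A cluster point as $M\to+\infty$ satisfies $h=0$ and $f<0$.

(c) Take $f$ injective on the span of $Y$.

(d) Move along a line on which $f$ is constant until the boundary is reached.

(e) The map $f(y_0z_1\cdots z_k)$ is linear in each factor. Replace the $z_i$ by points of $Y_i$, one at a time. $\square$

A *mean* is an identity

$$\beta=\sum_{\alpha\in B}\lambda_\alpha\alpha,\qquad\beta\in A,\quad B\subseteq E\setminus\{\beta\},\quad\lambda_\alpha>0,\quad\sum_{\alpha\in B}\lambda_\alpha=1.$$

Its *center* is $\beta$ and its *points* are those of $B\cup\{\beta\}$. A subset of $A$ is *connected* if it is a single even point, or the set of points of a family of means with connected intersection graph. By (1.2), the maximal connected sets, called *components*, partition $A$. A connected set $S$ satisfies $S\subseteq\operatorname{co}(S\cap E)$.

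A function $\varphi:A\to\mathbb R$ is *convex* if $\varphi(\beta)\le\sum\lambda_\alpha\varphi(\alpha)$ for every mean. The mean is *tight* for $\varphi$ if equality holds. The convex functions form a polyhedral cone, since the weights of the means with a given center form a polytope.

For a connected set $S$, put $L_S:=\operatorname{span}(S-S)$. Let $G_S$ be the sum of the functions $\sum\lambda_\alpha x^\alpha-x^\beta$ over a finite family of means connecting $S$, with $G_S=0$ for a singleton.

LEMMA 2.2. *Let $S$ be connected and $a\in S\cap E$.*

- (a) *$G_S\ge0$ on $X$, and $G_S$ vanishes exactly at those $z\in X$ that are constant on $S$.*
- (b) *For each $\delta>0$ there is $\varepsilon>0$ such that $G_S(x)<\varepsilon x^a$ implies $|x^{\alpha-a}-1|<\delta$ for all $\alpha\in S$.*
- (c) *For $x>0$, the function $x^{-a}G_S$ depends only on the projection $\zeta$ of $\log x$ on $L_S$. It equals $q_S(\zeta)+O(|\zeta|^3)$, with $q_S$ a positive definite quadratic form.*

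*Proof.* On $X$ every mean gives $|z_\beta|=\prod z_\alpha^{\lambda_\alpha}$, so (a) is the arithmetic-geometric mean inequality with its equality case. If (b) failed, normalizing a sequence of counterexamples would give a nonconstant zero of $G_S$ in $X(S)$. For (c), each mean contributes its covariance matrix to the Hessian, and the ranges of these matrices span $L_S$. $\square$

**3. The vector problem, saddle points and hidden convexity.** We first explain what $(S_m)$ means for problem (1.1). Proper efficiency is understood in the sense of Benson, that is, $\overline{\operatorname{cone}}(f(C)-f(\bar x)+\mathbb R^m_+)\cap-\mathbb R^m_+=\{0\}$.

PROPOSITION 3.1. *Let $0\in A$ and $m\ge2$, and consider the assertions:*

- (a) *$A$ has $(S_m)$;*
- (b) *the closure of $f(C)+\mathbb R^m_+$ is convex for every $f\in V(A)^m$;*
- (c) *whenever $\bar x$ solves a problem (1.1) with $g(x_0)<0$ for some $x_0\in C$, there are $\theta^*\in\mathbb R^s_+\setminus\{0\}$ and $\lambda^*\ge0$ such that $(\lambda^*,\bar x)$ is a saddle point of $L(\theta^*,\cdot,\cdot)$ on $\mathbb R^{m-s}_+\times C$;*
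- (d) *every weakly efficient point on $C$ of every $f\in V(A)^m$ minimizes $\langle\theta,f\rangle$ for some $\theta\in\mathbb R^m_+\setminus\{0\}$;*
- (e) *every properly efficient point on $C$ of every $f\in V(A)^m$ minimizes $\langle\theta,f\rangle$ for some $\theta\in\operatorname{int}\mathbb R^m_+$.*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d) *and* (b) $\Rightarrow$ (e) $\Rightarrow$ (d). *All five assertions are equivalent in the polynomial case with $C=\mathbb R^n$, provided that $|A|>m$ and $E$ contains a nonzero point of each coordinate axis.*

*Proof.* (b) $\Rightarrow$ (a) follows by separation. Conversely, if $y$ is outside the closure in (b), then $\max_i(f_i-y_i-\varepsilon)\ge0$ for some $\varepsilon>0$. So (a) separates $y$ strictly from that closure.

(a) $\Rightarrow$ (c): Apply $(S_m)$ to $(f-f(\bar x),g)$ to obtain $(\theta^*,\lambda^*)$. Evaluation at $\bar x$ gives $\langle\lambda^*,g(\bar x)\rangle=0$, and evaluation at $x_0$ gives $\theta^*\ne0$. The saddle point inequalities follow. The case $s=m$ of (c) is (d).

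(b) $\Rightarrow$ (e): The closed cone in the definition of proper efficiency is convex. Separate it strictly from a compact base of $-\mathbb R^m_+$.

(e) $\Rightarrow$ (d): Let $T_k\to I$ be invertible matrices with positive entries. A weakly efficient point of $f$ is properly efficient for $T_k^{-1}f$. Normalize the weights and pass to the limit.

(d) $\Rightarrow$ (a), under the additional assumptions: Suppose that $\max_if_i\ge0$ while $\operatorname{co}f(\mathbb R^n)$ meets $-\operatorname{int}\mathbb R^m_+$. The polynomial $\nu$ is coercive and dominates every monomial of $A$. After adding $\varepsilon\nu$ to each $f_i$ and perturbing slightly, we may also assume that $\max_if_i\ge\varepsilon\nu/2$ and that $1,f_1,\dots,f_m$ are linearly independent. Then $M:=f(\mathbb R^n)$ is closed and misses $-\mathbb R^m_+$, and $H:=\overline{\operatorname{co}}\,M$ has interior points.

A minimizer of $\max_if_i$ is weakly efficient. By (d), some nontrivial weighted sum is bounded below on $H$, so $H$ does not contain $-\operatorname{int}\mathbb R^m_+$. This orthant therefore contains a boundary point $b$ of $H$. Take an open ball $N$ around $b$ that misses $M$, an affine function $\chi\ge0$ on $H$ with $\chi(b)=0$, and $a\in M$ with $\chi(a)>0$.

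We now use a cone argument in the manner of [1]. Choose $y\in\operatorname{int}H$ close to $b$, and then a narrow simplicial cone $P$ with $a-y\in\operatorname{int}P$. We can arrange that $0<\chi(y)<\chi(a)$, that the linear part of $\chi$ is positive on $P\setminus\{0\}$, and that

$$(a-P)\cap\{0\le\chi\le\chi(y)\}\subseteq N,\qquad(a-P)\cap\{\chi=\chi(y)\}\subseteq\operatorname{int}H.$$

Let $a'$ minimize $\chi$ on the compact set $M\cap(a-P)$. Then $\chi(a')>\chi(y)$, so $a'-P$ meets $\operatorname{int}H$, while it meets $M$ only at $a'$. Write $P=T\mathbb R^m_+$ and apply (d) to $T^{-1}f$. We obtain a nonzero functional, nonnegative on $P$, that is minimized over $H$ at $a'$. This is impossible, since $a'-P$ meets $\operatorname{int}H$. $\square$

**3.1. The main result.** Two kinds of structure on a connected support enter the classification.

DEFINITION 3.2. An *$m$-cut* of a connected support $A$ is a partition into nonempty sets $P_1,\dots,P_m,P_*$ such that:

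- (i) the functions $1_{P_i}+\lambda_i1_{P_*}$ are affine for some $\lambda_i>0$ with $\sum\lambda_i=1$;
- (ii) either $A\setminus P_*$ is a face, or $P_*$ is a single odd point that belongs to no relation.

DEFINITION 3.3. A *quadratic block* of a connected support $A$ consists of a simple graph without isolated vertices on a set $I$, distinct odd points $\beta_{ij}\in A$ indexed by its edges, points $a_i\in\mathbb R^n$ for $i\in I$, and an affine map $\xi:\mathbb R^n\to\mathbb R^I$, such that:

- (i) $\xi(\beta_{ij})=\frac12(e_i+e_j)$, and $\xi$ sends every other point of $A$ to a unit vector $e_i$;
- (ii) in every mean with center $\beta_{ij}$, the points sent to $e_i$ have weighted barycenter $a_i$.

We identify the edge $ij$ with $\beta_{ij}$. A mean as in (ii) gives weight $\frac12$ to the points sent to $e_i$, so $\beta_{ij}=\frac12(a_i+a_j)$. The points $a_i$ need not belong to $A$.

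A family of components is *free* if its union is a face of $A$, any affine functions on its members combine into an affine function on the union, and the same is true of sign patterns.

THEOREM 3.4. *Let $m\ge2$ and let $A$ satisfy (1.2). Then $A$ has $(S_m)$ if, and only if, the following conditions hold:*

- (a) *every nonempty family of at most $m$ components is free;*
- (b) *each component carries a possibly empty family of quadratic blocks, with disjoint edge sets, whose cycles generate its space of relations; this family is empty if $m\ge3$;*
- (c) *on each component, every convex function is an affine function plus a nonnegative combination of functions $-1_{P_*}$, coming from $m$-cuts of that component, and functions $-1_{\{\beta\}}$, with $\beta$ an edge of one of those blocks.*

The criterion is finite. Condition (c) need only be tested on generators of a polyhedral cone, and there are finitely many partitions and graphs to consider.

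*Proof of sufficiency.* Suppose first that $A$ is connected. Let $f\in V(A)^m$ and $f(z)<0$ with $z\in\operatorname{co}X$. After a perturbation, $z$ is a finite sum $\sum_k\sigma_ke^{\ell_k}$ with no zero coordinate. By Hölder's inequality, $\varphi:=\log|z|$ is convex. We shall factor $z$ as in Lemma 2.1 (e).

Fix a block. For a symmetric matrix $R$ indexed by $I$, let $\xi^*R\in\mathbb R^A$ equal $R_{ij}$ at $\beta_{ij}$, and $R_{ii}$ at the points sent to $e_i$. If $\eta\in\mathbb R^I$ has no zero coordinate, then $\log|\xi^*(\eta\eta^\top)|$ is affine. By (b), the signs of $\xi^*(\eta\eta^\top)$ form a sign pattern. Hence

$$Y:=\{\xi^*(\eta\eta^\top):\eta\in\mathbb R^I\}\subseteq X.\tag{3.1}$$

This closed cone is $2$-exact, because the joint range of two quadratic forms is convex [6].

For $y\in\operatorname{co}E$, let $\hat\varphi(y)$ be the least value of $\sum\rho_\alpha\varphi(\alpha)$ over all expressions $y=\sum_{\alpha\in E}\rho_\alpha\alpha$ as a convex combination. Definition 3.3 (ii) and Hölder's inequality give

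$$\hat\varphi(\beta_{ij})=\tfrac12\big(\hat\varphi(a_i)+\hat\varphi(a_j)\big),\qquad\sum_ke^{\ell_k(a_i)}\le e^{\hat\varphi(a_i)}.$$

Since cycles are relations, $\sigma_k(\beta_{ij})=s_{ki}s_{kj}$ for suitable signs $s_{ki}$. Put $\eta_{ki}:=s_{ki}e^{(\ell_k(a_i)-\hat\varphi(a_i))/2}$. The matrix $\sum_k\eta_k\eta_k^\top$ has diagonal entries at most $1$. Raising them to $1$, we obtain $R\succeq0$ with $R_{ij}=z_{\beta_{ij}}e^{-\hat\varphi(\beta_{ij})}$ on the edges. In particular, $\xi^*R\in\operatorname{co}Y$.

Divide $z$ by the factors $\xi^*R$ of all the blocks, and call the result $z'$. It equals $e^{\hat\varphi}$ on the edges and $z$ elsewhere. Its signs form a sign pattern, since every relation consists of edges. Moreover $\log|z'|$ is convex, and each edge is the center of a mean that is tight for it. All the terms in (c) are convex, so no term $-1_{\{\beta\}}$ belonging to an edge can occur in the decomposition of $\log|z'|$. Consequently $z'$ is the product of a point of $X$ and factors

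$$1_{A\setminus P_*}+\rho\,1_{P_*},\qquad0<\rho\le1,\tag{3.2}$$

that come from $m$-cuts.

Fix such a cut, and write $(u,w)$ for the vector equal to $u_i$ on $P_i$ and to $w$ on $P_*$. By Definition 3.2 (i), $X$ contains $(u,u^\lambda)$ for all $u\ge0$. By (ii), it also contains either all the vectors $(u,0)$ or all the vectors $(u,-u^\lambda)$, $u\ge0$. So $X$ contains the boundary of one of the cones

$$\{u\ge0,\ 0\le w\le u^\lambda\},\qquad\{u\ge0,\ |w|\le u^\lambda\}.$$

Both cones contain (3.2). Parts (d), (e) and (a) of Lemma 2.1 now show that $X$ is $m$-exact.

In general, let $A_i$ be the components. Write $z\in\operatorname{co}X$ as the sum of its restrictions $z_i\in\operatorname{co}X(A_i)$, extended by zero. By Carathéodory's theorem, $f(z)$ is a nonnegative combination of at most $m$ of the vectors $f(z_i)$. Each term is approximated by some $f(y_i)$ with $y_i\in X(A_i)$. By (a), the sum of these $y_i$ belongs to $X$. $\square$

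**4. Necessary conditions for hidden convexity.** In this section $A$ has $(S_m)$, and hence $(S_2)$. The same holds for every subset of $A$. Our lemmas therefore apply to all subsets satisfying (1.2), among them connected sets and sets obtained by deleting odd points.

**4.1. Connected sets and components.** Given a connected set $S$, fix $a\in S\cap E$ and let $\bar\alpha$ be the class of $\alpha-a$ modulo $L_S$. A *representation* of $\bar\gamma$ is an identity $\bar\gamma=\sum_{\alpha\in B}\lambda_\alpha\bar\alpha$, with $B\subseteq E\setminus S$ and $\lambda_\alpha>0$. Its *weight* is $\sum\lambda_\alpha$. It is *basic* if the $\bar\alpha$, $\alpha\in B$, are linearly independent; $B=\emptyset$ is allowed. We say that $S$ *determines* an odd point $\gamma$ if $[\gamma]\in\operatorname{span}[S]$.

LEMMA 4.1. *Let $S$ be connected and $\gamma\in A$.*

- (a) *Every basic representation of $\bar\gamma$ has weight $t\le1$, and $\gamma=\sum_B\lambda_\alpha\alpha+(1-t)y$ for some $y\in\operatorname{co}S$.*
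- (b) *If $\gamma$ is odd, then $S$ determines $\gamma$ if, and only if, $\gamma\in\operatorname{co}S$.*
- (c) *Let $h\in V(S)$ vanish at $(1,\dots,1)$. Suppose that, for some $\delta>0$, $h(x)\ge0$ whenever $|x^{\alpha-a}-1|<\delta$ for all $\alpha\in S$. Then $h\ge0$ on $C$.*

*Proof.* Throughout, $\varepsilon>0$ is small.

(a) Put $f_1:=G_S+\sum_Bx^\alpha-\varepsilon x^a$. By Lemma 2.2 (b), there is $M$ such that $|x^\gamma|\le Mx^a$ on $\{f_1<0\}$. Hence some convex combination of $f_1$ and $f_2:=Mx^a-x^\gamma$ is nonnegative. By independence, $f_1$ takes negative values, so $f_2$ has positive weight. The vertex rule gives $\gamma\in\operatorname{co}(S\cup B)$, and independence identifies the coefficients on $B$.

(b) Suppose that $S$ determines $\gamma$. Then $x^\gamma>0$ wherever $G_S<\varepsilon x^a$. Apply $(S_2)$ and the vertex rule to the pair $(G_S-\varepsilon x^a,x^\gamma)$.

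Conversely, suppose that $\gamma\in\operatorname{co}S$ is not determined. Then the zero set of $G_S$ in $X(S\cup\{\gamma\})$ consists of two non-opposite rays. This contradicts Lemma 2.1 (b), (c).

(c) Apply $(S_2)$ to $(h,G_S-\varepsilon x^a)$ and evaluate at $(1,\dots,1)$. $\square$

LEMMA 4.2. *Let $\varphi$ be convex, and let $S$ be connected by means that are tight for $\varphi$. Then there is an affine $\ell$ with $\ell\le\varphi$ on $E$ and $\ell=\varphi$ on $S$.*

*Proof.* For a single even point this is linear programming duality. We add the means one at a time, keeping the set connected.

Suppose that the claim holds for $S$. After subtracting $\ell$, we have $\varphi=0$ on $S$ and $\varphi\ge0$ on $E$. Let $\beta$ be the center of the next mean. Minimize $\sum\rho_\alpha\varphi(\alpha)$ over the representations $\bar\beta=\sum\rho_\alpha\bar\alpha$. The minimum is attained at a basic representation, so it is at least $\varphi(\beta)$ by Lemma 4.1 (a) and convexity. The tight mean therefore gives an optimal representation. An optimal dual solution yields an affine function that vanishes on $S$, is at most $\varphi$ on $E$, and equals $\varphi$ at the points of this mean. $\square$

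Two consequences will be used repeatedly.

- *Every component $S$ is a face.* Apply the lemma to $1_S$, for which all means are tight.
- *If $A$ is connected by the tight means of a convex function, then this function is affine.*

PROPOSITION 4.3. *Condition* (a) *of Theorem 3.4 holds.*

*Proof.* Let $A_1,\dots,A_k$ be components, $k\le m$. Since they are faces, all the vectors $y_i=\sigma_ie^{\ell_i}1_{A_i}$ belong to $X$. The functional

$$h(z):=\sum_{i=1}^kG_{A_i}(\sigma_ie^{-\ell_i}z)+\sum_{\alpha\in E\setminus\bigcup_iA_i}z_\alpha$$

is nonnegative on $X$. Its zero set in $X$ contains the $y_i$ and lies in their span. By Lemma 2.1 (b), (c), we get $\sum y_i\in X$. In view of (2.1), the family is free. $\square$

From now on we pass to a component and assume that $A$ is connected.

**4.2. Relations among odd points.** The next lemma is the source of the coefficient $\frac12$, and so of the quadratic forms.

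LEMMA 4.4. *Let $S$ be connected. Let $\beta\ne\gamma$ be odd points not determined by $S$, with $[\beta]+[\gamma]\in\operatorname{span}[S]$. Assume that some mean with center $\beta$ meets $S$. Then $\bar\beta=\bar\gamma$, and every basic representation of $\bar\beta$ has weight $\frac12$.*

*Proof.* The given mean provides a representation of weight less than $1$. Minimizing the weight gives a basic one. Consider any basic representation $\bar\beta=\sum_{i=1}^k\lambda_i\bar\alpha_i$ of weight $t<1$.

By Lemma 4.1, $t>0$ and $S\cup\{\alpha_1,\dots,\alpha_k,\beta\}$ is connected. This set determines $\gamma$. Hence $\bar\gamma=\sum\mu_i\bar\alpha_i$ with $\mu_i\ge0$ and $\sum\mu_i\le1$, and adding $\gamma$ gives a connected set $S'$. Put $\lambda_0:=1-t$ and $\mu_0:=1-\sum_{i\ge1}\mu_i$.

Divide all functions by $x^a$, and consider only those $x$ at which the monomials of $S$ are positive. The quantities

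$$\zeta\in L_S,\qquad u_i:=x^{\alpha_i-a}>0,\qquad\sigma:=\operatorname{sign}x^\beta=\operatorname{sign}x^\gamma$$

vary independently, where $\zeta$ is the projection of $\log|x|$. Set $u_0:=1$. For some $b,b'\in L_S$,

$$x^{\beta-a}=\sigma u^\lambda e^{\langle b,\zeta\rangle},\qquad x^{\gamma-a}=\sigma u^\mu e^{\langle b',\zeta\rangle}.$$

Let $o$ be the point $\zeta=0$, $u_i=1$, $\sigma=1$. The functions of $V(S)$ depend only on $\zeta$, and those vanishing at $o$ realize every gradient in $\zeta$.

We use the following blow-up. Let $h,v\in V(S')$ vanish at $o$ together with their first derivatives, and let $h=0$ whenever $\zeta=0$. After substituting $\zeta=\omega/M$, the functions $M^2G_S+Mh+v$ converge locally in $C^2$, as $M\to+\infty$, to

$$\Phi(\omega,u,\sigma):=q_S(\omega)+\langle\nabla_\zeta h(0,u,\sigma),\omega\rangle+v(0,u,\sigma).$$

Applying Lemma 4.1 (c) to $S'$ for large $M$, we obtain

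$$\nabla^2\Phi(o)\succ0\quad\Longrightarrow\quad\Phi\ge0\ \text{ everywhere}.\tag{4.1}$$

Note that $\Gamma:=\sum_{i\ge0}\lambda_iu_i-\sigma u^\lambda$ has a positive definite Hessian in $(u_1,\dots,u_k)$ at $o$.

*Step 1: $\mu=\lambda$.* Otherwise $\tau:=\min\{\lambda_i/\mu_i:\mu_i>0\}$ lies in $]0,1[$. Let the minimum be attained at $j$. The function

$$W:=\tau\sigma u^\mu+\sum_{i\ge0}(\lambda_i-\tau\mu_i)u_i-\sigma u^\lambda$$

vanishes at $o$, and is nonnegative for $\sigma=1$ by the arithmetic-geometric mean inequality. Apply (4.1) with $h=0$ and $v|_{\zeta=0}=W+\varepsilon\Gamma$, and let $\varepsilon\to0$. It follows that $W\ge0$ for $\sigma=-1$ as well, and by homogeneity this holds for every $u_0>0$. But the coefficient of $u_j$ is zero and $\mu_j>\lambda_j$. So for $\sigma=-1$ we have $W\to-\infty$ as $u_j\to+\infty$, a contradiction.

*Step 2: $t=\frac12$.* We now have $\bar\beta=\bar\gamma$ and $b\ne b'$. Take $h=x^\beta-x^\gamma-h_0$, where $h_0\in V(S)$ vanishes at $o$ and cancels the gradient there. Take $v|_{\zeta=0}=c\Gamma$. For $\sigma=1$ and $w:=u^\lambda$,

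$$\Phi=q_S(\omega)+(w-1)\langle b-b',\omega\rangle+c\Gamma,\qquad\min_\omega\Phi=c\Gamma-\kappa(w-1)^2,$$

with $\kappa>0$. Furthermore,

$$\Gamma\ge1-t+tw^{1/t}-w=\frac{1-t}{2t}(w-1)^2+O(|w-1|^3),$$

with equality in the first relation when $u_1=\dots=u_k$. Thus (4.1) applies for every $c>2t\kappa/(1-t)$, and in the limit

$$\frac{2t}{1-t}\big(1-t+tw^{1/t}-w\big)\ge(w-1)^2,\qquad\forall w>0.$$

Letting $w\to0$ gives $t\ge\frac12$. Letting $w\to+\infty$ gives $t\le\frac12$.

Finally, a basic representation of weight $1$ would force $\beta=\gamma$, by Lemma 4.1 (a). $\square$

Let $\beta$ be odd, and let $S$ be maximal among the connected sets that do not determine $\beta$. Put

$$D:=\{\delta\in A:[\delta]+[\beta]\in\operatorname{span}[S]\},\qquad K:=A\setminus(S\cup D).$$

If $|D|\ge2$, we call $(S,D,K)$ a *star*, and say that it *passes through* the points of $D$. Any of these points can play the role of $\beta$. The stars will be the vertices of our graphs.

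LEMMA 4.5. *Let $(S,D,K)$ be a star.*

- (a) *The function $\xi$ equal to $0$ on $S$, to $\frac12$ on $D$ and to $1$ on $K$ is affine.*
- (b) *For $\delta\in D$, take all means with center $\delta$ and double their weights on $K$. The resulting probability vectors form a polytope $R$ that does not depend on $\delta$. A vertex of $R$ is the only member of $R$ carried by its support.*

*Proof.* By maximality, a mean that meets $S$ without being contained in it has its center in $D$. Such a mean exists because $A$ is connected. By Lemma 4.4, all the $\bar\delta$, $\delta\in D$, coincide, and their basic representations have weight $\frac12$.

The set $S$ is a component of $A\setminus D$, hence a face of it. So some linear functional is positive on all $\bar\alpha$ with $\alpha\in E\setminus S$. The representations of $\bar\delta$ therefore form a polytope, whose vertices are the basic ones. Thus every representation has weight $\frac12$. By Lemma 4.1 (a), each extends to a mean with center $\delta$. This proves (b).

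A mean with center in $S$ lies in $S$, and a mean with center in $K$ lies in $K$. So all means are tight for $\xi$, and Lemma 4.2 gives (a). $\square$

Call a set *independent* if it contains no nonempty relation.

LEMMA 4.6. *Let $J$ be a minimal nonempty relation. Assume that $J\setminus\{\gamma\}$ lies in an independent connected set for some $\gamma\in J$. Then $J=\{\beta_1,\dots,\beta_r\}$ with $r\ge3$, and there are stars $(S_i,D_i,K_i)$, with polytopes $R_i$, such that, with indices modulo $r$:*

- (a) *$\beta_{i-1},\beta_i\in D_i$, and the other points of $J$ lie in $S_i$;*
- (b) *each mean with center $\beta_i$ is the average of a member of $R_i$ and a member of $R_{i+1}$;*
- (c) *all members of $R_i$ have the same barycenter $a_i$;*
- (d) *only the stars with indices $i$ and $i+1$ pass through $\beta_i$.*

*Proof.* Clearly $|J|\ne1$. Also $|J|\ne2$, by Lemma 4.4 with $S$ a singleton.

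(a), (b) Call $\gamma\in J$ *good* if it satisfies the assumption. Let $\gamma$ be good and $\gamma^-\in J\setminus\{\gamma\}$. Build the corresponding independent connected set one mean at a time, starting from a mean with center $\gamma^-$. Each step adds at most one odd point. Let $\gamma^+$ be the last point of $J\setminus\{\gamma\}$ to be added, and let $S'$ be the connected set just before that step. Then $\gamma^+\ne\gamma^-$, and Lemma 4.4 applies to $S'$, $\gamma^+$ and $\gamma$.

In particular, some mean with center $\gamma$ meets $S'$. Adding it to $S'$ shows that $\gamma^+$ is good. Enlarging $S'$ to a maximal connected set not determining $\gamma$ gives a star through $\gamma$ and $\gamma^+$, whose first set contains the rest of $J$.

Iterating, we obtain a sequence $\gamma_1,\gamma_2,\dots$ in $J$ in which any three consecutive terms are distinct, with such a star through each consecutive pair. Let $(S,D,K)$ be the star through $\gamma_{k-1},\gamma_k$, and $(\tilde S,\tilde D,\tilde K)$ the star through $\gamma_k,\gamma_{k+1}$. The members of $R$ are parts of means with center $\gamma_{k-1}\in\tilde S$, so they are carried by $\tilde S$. Hence each mean with center $\gamma_k$ is the average of a member of $R$ and a member of $\tilde R$.

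Let $\gamma_k=\gamma_l$, $k<l$, be the first repetition. The means with centers $\gamma_{k+2},\dots,\gamma_l$ form a connected set whose convex hull contains $\gamma_{k+1}$. By Lemma 4.1 (b), $\{\gamma_{k+1},\dots,\gamma_l\}$ contains a nonempty relation, so it equals $J$.

(c) Let $Z_i$ be the polytope of barycenters of the members of $R_i$. By (b), $Z_{i+1}=2\beta_i-Z_i$. It suffices to show that $Z_1$ is a singleton.

Let $\rho_1,\rho_r$ be vertices of $R_1,R_r$, with barycenters $b_1,b_r$. Take a mean with center $\beta_1$ that uses $\rho_1$, a mean with center $\beta_{r-1}$ that uses $\rho_r$, and all the means with centers $\beta_2,\dots,\beta_{r-2}$. Their points meet $K_1$ only in the support of $\rho_1$, and $K_r$ only in the support of $\rho_r$. If these points form a connected set, this set determines $\beta_r$, and so it carries a mean with center $\beta_r$. Lemma 4.5 (b) then gives

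$$b_1+b_r=2\beta_r.\tag{4.2}$$

For $r\ge4$ the set is connected for all choices of $\rho_1$ and $\rho_r$, so (4.2) shows that $Z_1$ is a singleton.

For $r=3$, let $b_1$ be a vertex of $Z_1$, and put $b_2:=2\beta_1-b_1$ and $b_3:=2\beta_2-b_2$. Then $b_3$ is a vertex of $Z_3$, so $b_1$ and $b_3$ are barycenters of vertices $\rho_1$ and $\rho_3$. The two means can be chosen to share a member of $R_2$ with barycenter $b_2$. Now (4.2) gives $b_1=\beta_1-\beta_2+\beta_3$, so $Z_1$ has only one vertex.

(d) Let $(S,D,K)$ pass through $\beta_i$, and let $\xi$ be its affine function. We have $\xi(a_i)+\xi(a_{i+1})=1$, and by symmetry we may assume that $\xi(a_i)>0$. Then $\xi(a_{i+1})<1$, so the members of $R_{i+1}$ give positive weight to $S$. As they are carried by $S_i$, the set $S\cup S_i$ is connected.

If $S\cup S_i$ determined $\beta_i$, it would carry a mean with center $\beta_i$. The corresponding member of $R_i$ would be carried by $S$, giving $\xi(a_i)=0$. So it does not determine $\beta_i$, and $S=S_i$ by maximality. $\square$

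PROPOSITION 4.7. *Condition* (b) *of Theorem 3.4 holds.*

*Proof.* Let $T$ be a maximal independent connected set, and let $T^+$ consist of $T$ and the odd points that it determines. Each $\gamma\in T^+\setminus T$ belongs to a unique relation $J_\gamma\subseteq T\cup\{\gamma\}$, and Lemma 4.6 applies to $J_\gamma$.

By maximality, a mean that meets $T$ and whose center is not in $T^+\setminus T$ lies in $T$. A mean with center $\gamma\in T^+\setminus T$ uses only even points of means centered at the two neighbors of $\gamma$ in $J_\gamma$, and these points lie in $T$. Thus no mean leaves $T^+$, so $T^+=A$. Hence the sets $J_\gamma$ generate all relations.

Define a graph whose edges are the points that occur in some relation, and whose vertices are the stars through them. By Lemma 4.6, each edge has exactly two ends $i,j$ and equals $\frac12(a_i+a_j)$. So the graph is simple. Every point through which one of these stars passes is an edge, because $|D|\ge2$.

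Each $J_\gamma$ is a cycle, so every relation lies in the cycle space. Conversely, remove one edge from a cycle. The means centered at the other edges form a connected set whose convex hull contains the removed edge. By Lemma 4.1 (b), the cycle contains a nonempty relation, which must be the whole cycle.

Let $I$ be the vertex set of a connected component of the graph, and let $\xi:=(\xi_k)_{k\in I}$ be given by Lemma 4.5 (a). On $\operatorname{co}A$ we have $0\le\xi_k\le1$. Moreover $\xi_k(a_k)=1$, and $\xi_k(a_j)=0$ for the neighbors $j$ of $k$. On an edge $jl$ not incident with $k$, the value of $\xi_k$ is $0$ or $1$, so $\xi_k(a_j)=\xi_k(a_l)$. Therefore $\xi(a_j)=e_j$ for all $j\in I$.

It follows that $\sum_k\xi_k=1$ at all points of the means centered at edges of this component. On every other mean each $\xi_k$ is constant, since its value at the center is $0$ or $1$. By connectedness, $\sum_k\xi_k=1$ on $A$. Hence each component of the graph is a quadratic block.

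Finally, let $m\ge3$ and suppose that there is a cycle, with vertices $1,\dots,r$ and edges $\beta_i=\frac12(a_i+a_{i+1})$. Choose $\rho_i\in R_i$, and let $A'$ consist of the $\beta_i$ and the supports of the $\rho_i$. For each $z\in X(A')$ there is $\eta\in\mathbb R^r$ with $z_{\beta_i}=\eta_i\eta_{i+1}$ and $\eta_i^2=\prod z_\alpha^{\rho_i(\alpha)}$. The form

$$Q(\eta):=(r-1)\sum_{i<r}(\eta_{i+1}-\eta_i)^2-(\eta_r-\eta_1)^2$$

is nonnegative, has positive diagonal coefficients, and vanishes exactly on the arithmetic progressions. In its expansion, replace $\eta_i\eta_{i+1}$ by $z_{\beta_i}$ and $\eta_i^2$ by $\sum\rho_i(\alpha)z_\alpha$. The resulting functional is nonnegative on $X(A')$. Its zero set is the restriction to $A'$ of the part of (3.1) on which $Q(\eta)=0$. This is a linear copy of $\{(s^2,st,t^2):s,t\in\mathbb R\}$, a nonconvex cone spanning three dimensions, which contradicts Lemma 2.1 (b), (c). $\square$

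**4.3. Extreme convex functions.** The following proposition completes the proof of Theorem 3.4.

PROPOSITION 4.8. *Condition* (c) *of Theorem 3.4 holds.*

*Proof.* By Lemma 4.2, the lineality space of the cone of convex functions is the space $\mathrm{Aff}$ of affine functions. So it suffices to treat a function $\varphi$ that generates an extreme ray modulo $\mathrm{Aff}$.

Partition $A$ into the classes joined by the tight means of $\varphi$. Each class is connected or is a single odd point. By Lemma 4.2 there are at least two classes, so some mean meets two of them. Let $P_*$ be the class of its center and $P_1,\dots,P_k$ the other classes. Let $\lambda_i$ be the weights of this mean on the $P_i$, normalized to have sum $1$.

Let $U$ be the space of functions that are constant on each class. For $\psi\in U$ and small $\varepsilon$, both $\varphi\pm\varepsilon\psi$ are convex. Hence $U\subseteq\mathrm{Aff}+\mathbb R\varphi$, and $U\cap\mathrm{Aff}$ has codimension at most one in $U$. It lies in the hyperplane $\psi(P_*)=\sum\lambda_i\psi(P_i)$, so it equals that hyperplane. Therefore:

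- the functions $\xi_i:=1_{P_i}+\lambda_i1_{P_*}$ are affine;
- modulo $\mathrm{Aff}$, $\varphi$ is a positive multiple of $-1_{P_*}$;
- every $\lambda_i$ is positive, since otherwise $1_{P_i}$ would be affine and no mean would leave $P_i$.

In particular, each $P_i$ contains an even point and is connected. If $P_*$ is a single edge, we are done. Assume that it is not.

Let $Y:=X\cap U$, where $\dim U=k+1$. This is the zero set in $X$ of the sum of the $G_P$ over the connected classes $P$, so it is $m$-exact. We claim that $1_{A\setminus P_*}\in\operatorname{co}Y$.

If $P_*$ is a single odd point, it belongs to no relation, and $1_{A\setminus P_*}\pm1_{P_*}\in Y$. If $P_*$ is connected, each $P_i$ is a face, so $1_{P_i}\in Y$. Indeed, for $k\ge2$ we have $P_i=\{\xi_i=1\}$, and for $k=1$ we apply Lemma 4.2 to $-1_{P_*}$ and $P_1$. This proves the claim.

The vector $1_{A\setminus P_*}+\frac121_{P_*}$ thus lies in $\operatorname{co}Y$. It is not in $X$, since its logarithm is not affine. So $Y$ is not convex, and Lemma 2.1 (c) gives $k\ge m$. There are three cases.

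- *$P_*$ is a single odd point.* Merge some of the $P_i$ to obtain an $m$-cut.
- *$P_*$ is connected and $k=m$.* The points of $Y$ that vanish on $P_*$ form an $m$-exact cone spanning $m$ dimensions. This cone is convex, so it contains $\sum1_{P_i}$. Hence $A\setminus P_*$ is a face, and the partition is an $m$-cut.
- *$P_*$ is connected and $k>m$.* Put $\xi':=\sum_{i>m}\xi_i$, $\lambda':=\sum_{i>m}\lambda_i$ and $P_*':=P_*\cup\bigcup_{i>m}P_i$. The affine functions $\xi_i+\lambda_i\xi'/(1-\lambda')$, $i\le m$, and the face $\{\xi'=0\}$ show that $P_1,\dots,P_m,P_*'$ is an $m$-cut. Since $1_{P_*'}=\xi'+(1-\lambda')1_{P_*}$, it gives the same ray. $\square$

**5. Applications to bicriteria and multicriteria polynomial problems.** For an important family of polynomial supports the criterion is a connectivity test. Let

$$A=\{0,2de_1,\dots,2de_n\}\cup O,\tag{5.1}$$

where $d\ge1$ and $O\subseteq\mathbb N^n$ consists of odd points of degree at most $2d$. To $\beta\in O$ we associate the hyperedge $H_\beta\subseteq\{0,\dots,n\}$. It contains $i\ge1$ when $\beta_i>0$, and it contains $0$ when the degree of $\beta$ is less than $2d$.

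COROLLARY 5.1. *Let $m\ge2$, let $A$ be as in (5.1), and assume that $O$ is independent. Then $A$ has $(S_m)$ if, and only if, deleting any one hyperedge increases the number of components of the hypergraph by at least $m-1$. If $|A|>m$, this is equivalent to each assertion of Proposition 3.1 with $C=\mathbb R^n$.*

*Proof.* All families of components are free, and there are no relations. Modulo affine functions, the convex functions are generated by the functions $-1_{\{\beta\}}$, $\beta\in O$.

If deleting $H_\beta$ splits its component into at least $m$ pieces, grouping the pieces gives an $m$-cut with $P_*=\{\beta\}$. Conversely, under $(S_m)$ the construction of Section 4 gives no blocks, so the extreme ray of $-1_{\{\beta\}}$ comes from an $m$-cut. Every other mean is tight for this ray, and so lies in a single part of the cut. Hence there are at least $m$ pieces. $\square$

EXAMPLE 5.2. The hypergraph of the monomials

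$$1,\ x,\ x^4,\ x^3y,\ y^4,\ y^3z,\ z^4$$

is a path. So weighted sums find every weakly efficient point of every bicriteria problem formed from them. The S-lemma also holds: if $f,g$ are in their span, $g(x_0)<0$ for some $x_0$, and $f\ge0$ on $\{g\le0\}$, then $f+\lambda g\ge0$ on $\mathbb R^3$ for some $\lambda\ge0$.

Adding $xz^3$ destroys $(S_2)$. It creates a relation containing $x^3y$, whose only mean has weights $\frac34,\frac14$ and cannot be split into halves.

EXAMPLE 5.3. The monomials

$$1,\ x^6,\ y^6,\ z^6,\ x^3y^3,\ x^3z,\ y^3z$$

have $(S_2)$. They form a block on a triangle, whose points $a_i$ are the exponents of $x^6$, $y^6$ and $z^2$. The monomial $z^2$ is absent, and it cannot be added, because $\{1,z^2,z^6\}$ has no $2$-cut. This is why Definition 3.3 must allow $a_i\notin A$.

EXAMPLE 5.4. Let $A$ consist of the even vertices of an $n$-simplex and one interior point $\beta$. If $\beta$ is odd, $(S_m)$ holds exactly for $m\le n+1$. If $\beta$ is even, it holds exactly for $m\le n$. In particular, the support $\{1,x^2y^2,x^4y^2,x^2y^4\}$ of the Motzkin polynomial has $(S_2)$ but not $(S_3)$.

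On the positive orthant there are no odd points, so Theorem 3.4 applies to every support and involves no blocks. One special case is the following.

COROLLARY 5.5. *Let $p=0$ and $m\ge2$, and assume that every point of $A$ is a vertex of $\operatorname{co}A$. Then $A$ has $(S_m)$ if, and only if, $\operatorname{co}A$ is $m$-neighborly, that is, every nonempty set of at most $m$ vertices is a face.*

*Proof.* There are no means, so the components are singletons and only condition (a) remains. A face all of whose nonempty subsets are faces is affinely independent. $\square$

Cyclic polytopes thus give arbitrarily large supports with $(S_m)$ in $2m$ positive variables.

Assumption (1.2) provides the compact base of $X$ and the positive weights used throughout. Supports with an odd vertex, such as those of multiaffine polynomials on $\mathbb R^n$, are not covered by our results.
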